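# The Exact Function-Value Rate of Sign Descent and Greedy Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sign descent, spectral descent and greedy expansions repeatedly move along the direction in a fixed set that best matches the gradient. Their worst-case rate in function value, measured against the initial distance to a solution, has remained open. We determine it. For convex objectives with $\nu$-Hölder gradients, the optimal dimension-free rate over all stepsize rules is $\Theta(T^{-\nu/(2+\nu)})$, which is $\Theta(T^{-1/3})$ in the smooth case. The upper bound is attained without knowing any problem parameter, by building on the gradient-only progress certificate of Medyakov et al. (2025). The lower bound holds for sign descent on one function and for all nonnegative stepsizes at once, with or without momentum. We also answer a question of Temlyakov for the Dual Greedy Algorithm with prescribed coefficients: over Banach spaces with smoothness of power type $q$, the exponent $(1-1/q)/2$ cannot be improved.

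## 1 Introduction

Many optimizers use the gradient only to select a direction. Given a symmetric set $\mathcal D$, called a dictionary, they iterate

$$
v^t\in\operatorname*{argmax}_{v\in\mathcal D}\langle\nabla f(x^t),v\rangle,\qquad x^{t+1}=x^t-\gamma_tv^t,\qquad \gamma_t\ge0. \tag{1}
$$

The cube gives sign descent (Bernstein et al., 2018). The spectral ball gives the step of Muon (Jordan et al., 2024). When $f$ is the norm of a Banach space, (1) is the Dual Greedy Algorithm with coefficients $\gamma_t$, which expands $x^0$ into a series $\sum_t\gamma_tv^t$.

Unlike Euclidean gradient descent, this iteration can move steadily away from the minimizers while the objective decreases. Its analyses therefore usually bound the gradient norm, assume bounded level sets, or add weight decay. We ask how fast (1) itself can reduce $f(x^T)-f(x^*)$, given only convexity, smoothness and the initial distance.

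## 2 Brief Literature Review and Contributions

We first recall the known rates in optimization and in approximation theory. We then describe the stepsize mechanism we build on and list our results.

### 2.1 Related work

• **Sign descent.** Steepest descent in any norm has rate $O(LD^2/T)$, where $D$ is the radius of the initial level set (see Kelner et al., 2014). *This radius is not controlled by the initial distance $R$.* Weight decay turns (1) into the Frank–Wolfe method, with rate $O(LR^2/T)$ (Jaggi, 2013; Xie and Li, 2024). That rate is optimal on the cube up to a logarithm (Guzmán and Nemirovski, 2015). *Their lower bound concerns all first-order methods, so it does not separate (1) from Frank–Wolfe.* The divergence examples of Karimireddy et al. (2019) rely on nonsmoothness or noise.

• **Greedy expansions.** Upper bounds that track the error together with the path length appear in DeVore and Temlyakov (1996) and Zhang and Yu (2005). For $\nu$-Hölder gradients, Temlyakov (2014) obtained every exponent below $\nu/(2+\nu)$, using stepsizes that depend on the smoothness.

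For approximation in a space with modulus of smoothness $\rho(u)\le Ku^q$, Temlyakov (2007) obtained every exponent below $(1-1/q)/2$ with coefficients fixed in advance. *Whether some choice of prescribed coefficients does better is posed as an open question in Temlyakov (2025, Chapter I, after Theorem 4.3).* Spivak and Temlyakov (2026) give further upper bounds for adaptive coefficients. The sharp lower bound of Klusowski and Siegel (2023) concerns one rule, exact line search in Hilbert space.

• **Measured stepsizes.** The ALIAS method of Medyakov et al. (2025) replaces unknown constants by two quantities read from consecutive gradients. In our notation, their starting point is

$$
f(x^t)-f(x^{t+1})\ \ge\ \gamma_t\langle\nabla f(x^{t+1}),v^t\rangle=\gamma_tr_t-\gamma_t^2L_t, \tag{2}
$$

where

$$
r_t=\langle\nabla f(x^t),v^t\rangle,\qquad L_t=\frac{\langle\nabla f(x^t)-\nabla f(x^{t+1}),v^t\rangle}{\gamma_t}.
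$$

The middle expression in (2) certifies progress without function values, and $L_t$ is a directional form of their local smoothness estimate. *Their guarantees concern the gradient norm only.*

### 2.2 Contributions

• **A parameter-free method with the optimal rate.** We accept a step when certificate (2) retains a prescribed share of the linear prediction $\gamma_tr_t$. Varying this share linearly in time gives the exponent $\nu/(2+\nu)$ itself, with no logarithmic factor.

• **A matching lower bound.** No stepsize rule improves this rate for sign descent, even a rule that knows the whole objective.

• **Prescribed coefficients.** We prove that Temlyakov's exponent $(1-1/q)/2$ is the best possible for the Dual Greedy Algorithm over spaces of smoothness power type $q$.

## 3 Algorithm and Convergence Analysis

• **Notation.** Let $X$ be a real Banach space. As in Temlyakov (2025), a dictionary $\mathcal D$ is a subset of the unit ball with dense span. We take it symmetric, write $A_1(\mathcal D)$ for its closed convex hull, and assume that the maximum in (1) is attained. We put $\Delta_t=f(x^t)-f(x^*)$. The modulus of smoothness of $X$ is

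$$
\rho(u)=\sup_{\|x\|=\|y\|=1}\tfrac12\big(\|x+uy\|+\|x-uy\|\big)-1 .
$$

• **Assumptions.**

**Assumption 3.1.** The function $f$ is convex and has a minimizer $x^*$ with $x^0-x^*\in R\cdot A_1(\mathcal D)$.

**Assumption 3.2.** For some $\nu\in(0,1]$, we have $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|^\nu$ for all $x,y$.

For sign descent, $X=\ell_\infty^d$ and $\mathcal D=[-1,1]^d$. Then $R$ bounds $\|x^0-x^*\|_\infty$ and $r_t=\|\nabla f(x^t)\|_1$.

### 3.1 Parameter-free upper bound

Let $\beta_t=(t+1)/(2T)$. We call $\gamma>0$ *admissible* at iteration $t$ if

$$
\langle\nabla f(x^t-\gamma v^t),v^t\rangle\ \ge\ (1-\beta_t)\,r_t. \tag{3}
$$

Equivalently, the measured curvature term in (2) uses at most a fraction $\beta_t$ of the predicted decrease.

> **Algorithm 1** (greedy descent with a rising curvature allowance)
>
> **Input:** starting point $x^0$, number of iterations $T$, any trial step $\bar\gamma>0$.
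>
> For $t=0,\dots,T-1$:
> 1. Choose $v^t$ as in (1). If $r_t=0$, return $x^t$.
> 2. If $t=0$, double or halve $\bar\gamma$ until reaching an admissible $\gamma_0$ for which $2\gamma_0$ is not admissible.
> 3. If $t\ge1$, let $\gamma_t$ be the first admissible number among $2\gamma_{t-1},\gamma_{t-1},\gamma_{t-1}/2,\dots$
> 4. Set $x^{t+1}=x^t-\gamma_tv^t$.

**Theorem 3.3.** Under Assumptions 3.1 and 3.2, Algorithm 1 satisfies

$$
\Delta_T\le\left(\frac{16\,L\,(3\Delta_0R)^{1+\nu}}{\nu\,T^\nu}\right)^{\frac1{2+\nu}}\le\frac{12}{\sqrt\nu}\cdot\frac{LR^{1+\nu}}{T^{\nu/(2+\nu)}}.
$$

For $\nu=1$, it satisfies $\Delta_T\le4LR^2T^{-1/3}$.

**Remark 3.4.** The search has an additive cost. If $\Delta_{n-1}\ge\varepsilon$, the first $n$ iterations use at most

$$
2n+1+\Big|\log_2\frac{2R}{\bar\gamma}\Big|+\log_2\frac{2R}{\gamma_{\min}},\qquad \gamma_{\min}=\frac12\Big(\frac{\varepsilon^3}{2TLR\Delta_0^2}\Big)^{1/\nu},
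$$

gradient evaluations and no function values.

**Discussion of the results.** Algorithm 1 does not know $\nu$, $L$, $R$ or $f(x^*)$. A derivative condition like (3), with a fixed fraction, was used for convergence by Ganichev and Kalton (2003), and the doubling search follows Nesterov (2015). With a fixed fraction, the analysis below loses part of the exponent. The rising fraction replaces the final path length in that analysis by a geometric mean of path lengths, which costs only a constant.

### 3.2 Lower bound for sign descent

**Theorem 3.5.** Let $\nu\in(0,1]$, $L,R>0$ and $T\ge1$. There are a function $f$ on $\ell_\infty^{T+1}$ and a point $x^0$ satisfying Assumptions 3.1 and 3.2 with the following property. For **every** sequence $\gamma_t\ge0$, the iterates $x^{t+1}=x^t-\gamma_t\operatorname{sign}\nabla f(x^t)$ obey

$$
\Delta_t\ \ge\ 10^{-6}\,\frac{LR^{1+\nu}}{(t+1)^{\nu/(2+\nu)}},\qquad 0\le t\le T.
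$$

**Remark 3.6.** The same bound holds for these methods, run with exact gradients and no weight decay:

- descent along the sign of any nontrivial nonnegative combination of current and past gradients;
- bias-corrected Adam with equal averaging parameters and zero stabilizing constant;
- spectral descent and Muon with exact orthogonalization, with $L$ and $R$ measured in the spectral norm.

**Discussion of the results.** For each $\nu$, Theorems 3.3 and 3.5 match up to a constant. The function is chosen before the stepsizes, so the lower bound covers schedules, line searches, Polyak steps and ALIAS. On smooth convex problems, sign descent thus needs $\Theta((LR^2/\varepsilon)^3)$ iterations in the worst case, against $O(LR^2/\varepsilon)$ with tuned weight decay.

The cause is that a tiny gradient entry moves its coordinate at full speed. Coordinates that do not yet matter are pushed to distance of order $RT^{1/3}$, and they must later be corrected one at a time.

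### 3.3 Greedy expansions in Banach spaces

Now let $f=\|\cdot\|$ and $x^0\in A_1(\mathcal D)$. The gradient at $x\ne0$ is the norming functional $F_x$, and we set $F_0=0$. Following Temlyakov (2025), an algorithm *has rate* $T^{-r}$ in $X$ if $\|x^T\|\le CT^{-r}$ for all $T$, all dictionaries, all such $x^0$ and all choices of maximizers in (1).

**Theorem 3.7.** Let $1<q\le2$ and $\eta>0$. There is a Banach space $X$ with $\rho(u)\le Ku^q$ for which the following holds. Let $(\gamma_t)$ be any positive sequence with $\gamma_t\to0$ and $\sum_t\gamma_t=\infty$. Then there is $c>0$ such that, for every large $T$, some dictionary, some $x^0\in\mathcal D$ and some run of (1) satisfy

$$
\|x^T\|\ \ge\ c\,T^{-\frac12(1-\frac1q)-\eta}.
$$

For every other positive sequence, (1) fails to converge in $X$ for some dictionary and some $x^0\in A_1(\mathcal D)$.

**Remark 3.8.** In every space with $\rho(u)\le Ku^q$, Algorithm 1 attains the endpoint at its horizon without knowing $q$ or $K$:

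$$
\|x^T\|\le\Big(\frac{1152K}{q-1}\Big)^{\frac1{2q}}\,T^{-\frac12(1-\frac1q)}.
$$

**Discussion of the results.** An exact maximizer is also an approximate one, so Theorem 3.7 answers Temlyakov's question for every weakness parameter in the sense that no exponent above $(1-1/q)/2$ is possible. The theorem concerns the class of spaces, and $X$ depends on $\eta$. Particular spaces can allow more: in Hilbert space, damped greedy steps exceed the exponent $1/4$ (Nelson and Temlyakov, 2013). Temlyakov asks the same question for the $X$-greedy algorithm, which selects by norm values. We do not resolve that version.

## 4 Conclusion

We determined the optimal function-value rate of greedy descent without weight decay and attained it with a gradient-only, parameter-free rule. We also showed that the known exponent for dual greedy expansions with prescribed coefficients is sharp. Stochastic gradients, the exact rate for an unknown horizon, and the best exponent in a given space remain open.

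## Appendix A. Proofs for Algorithm 1

Put $D_t=R+\sum_{s<t}\gamma_s$. Since $x^t-x^*\in D_tA_1(\mathcal D)$, convexity gives

$$
\Delta_t\le r_tD_t. \tag{4}
$$

In particular, an early return is optimal, so we assume $r_t>0$. Assumption 3.2 shows that

$$
\gamma\text{ is not admissible at iteration }t\quad\Longrightarrow\quad L\gamma^\nu>\beta_tr_t. \tag{5}
$$

By (2)–(4), a step admissible at $t=0$ has $\gamma r_0/2\le\Delta_0\le r_0R$, so $\gamma\le2R$. Hence all searches terminate, and $D_1\le3R$.

**Lemma A.1 (Descent lemma).** $\Delta_{t+1}\le\Delta_t\,(D_t/D_{t+1})^{1-\beta_t}$.

*Proof.* By (2)–(4), $\Delta_{t+1}\le\Delta_t\big(1-(1-\beta_t)\gamma_t/D_t\big)$. Apply $1-\alpha u\le e^{-\alpha u}\le(1+u)^{-\alpha}$, valid for $\alpha,u\ge0$. ∎

**Lemma A.2 (Path length).** Let $\varepsilon=\Delta_T>0$ and define $A>0$ by $A^{1+\nu}=\nu\varepsilon T^\nu/(16LR^{1+\nu})$. Then $D_n/R\ge An/T$ for $1\le n\le T$.

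*Proof.* Fix $t<n$. Let $i\le t$ be the last iteration at which $2\gamma_i$ was tested and rejected. It exists because iteration $0$ qualifies, and $\gamma_t=2^{t-i}\gamma_i$.

The gaps $\Delta_s$ decrease, so (4) gives $r_i\ge\varepsilon/D_n$. By (5),

$$
\gamma_t^\nu\ \ge\ 2^{(t-i)\nu}\,\frac{(i+1)\varepsilon}{4TLD_n}\ \ge\ \frac{\nu(t+1)\varepsilon}{8TLD_n}.
$$

The last step uses $2^{k\nu}\ge\nu(k+1)/2$ and $(k+1)(i+1)\ge k+i+1$ with $k=t-i$.

Jensen's inequality gives $\sum_{t<n}(t+1)^{1/\nu}\ge n(n/2)^{1/\nu}$. Summing the stepsizes therefore yields $D_n^{1+\nu}\ge\nu\varepsilon n^{1+\nu}/(16TL)$, which is the claim. ∎

**Proof of Theorem 3.3.** Assume $\varepsilon=\Delta_T>0$ and put $\lambda_t=\log(D_t/R)$, so $\lambda_0=0$. Lemma A.1 and summation by parts give

$$
\log\frac{\Delta_0}{\varepsilon}\ \ge\ \sum_{t<T}(1-\beta_t)(\lambda_{t+1}-\lambda_t)=\frac{\lambda_T}2+\frac1{2T}\sum_{t=1}^{T-1}\lambda_t .
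$$

Lemma A.2 gives $\lambda_t\ge\log(At/T)$. Its case $n=1$ also gives $A\le3T\le3^T$. Since $T!/T^T\ge e^{-T}$,

$$
\log\frac{\Delta_0}{\varepsilon}\ \ge\ \log A-\frac{\log A}{2T}-\frac12\ \ge\ \log A-\frac{1+\log3}2\ \ge\ \log\frac A3 .
$$

Thus $\varepsilon A\le3\Delta_0$, which is the first bound. The others follow from $\Delta_0\le LR^{1+\nu}/(1+\nu)$. ∎

**Proof of Remark 3.4.** Iteration $0$ uses at most $3+|\log_2(\gamma_0/\bar\gamma)|$ gradients, including $\nabla f(x^0)$. Iteration $t\ge1$ uses $2+\log_2(\gamma_{t-1}/\gamma_t)$ new gradients.

For $t<n$, Lemma A.1 gives $\varepsilon\le\Delta_0(R/D_t)^{1/2}$, so $r_t\ge\varepsilon^3/(R\Delta_0^2)$. Each $\gamma_t$ is at least half of a step rejected at some iteration $i\le t$, so (5) gives $\gamma_t\ge\gamma_{\min}$. Sum the counts and use $\gamma_0\le2R$. ∎

**Proof of Remark 3.8.** Here $x^*=0$, $R=1$ and $\Delta_0\le1$. For $x\neq0$ and $\|v\|\le1$, convexity gives

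$$
\begin{aligned}
\gamma\,(F_x-F_{x-\gamma v})(v)&\le\gamma F_x(v)+\|x-2\gamma v\|-\|x-\gamma v\|\\
&\le2\gamma F_x(v)+\|x-2\gamma v\|-\|x\|\\
&\le\|x+2\gamma v\|+\|x-2\gamma v\|-2\|x\|\ \le\ 8K\gamma^q\|x\|^{1-q}.
\end{aligned}
$$

All iterates have norm at least $\varepsilon=\|x^T\|$. So (5) holds with $\nu=q-1$ and $L=8K\varepsilon^{-\nu}$. The first bound of Theorem 3.3 used smoothness only through (5). It now reads $\varepsilon^{2q}\le1152K/(\nu T^\nu)$. ∎

## Appendix B. Proof of the Lower Bound for Sign Descent

We smooth a maximum of linear functions, as in Nesterov (2005) and Guzmán and Nemirovski (2015). We apply the entropy to a moving average of the weights, which avoids a logarithmic loss.

Let $a=\nu/(2+\nu)\le1/3$ and $d=T+1$. Index the coordinates by $4,\dots,T+4$. For all $m\ge4$, put

$$
w_m=m^{-2a},\qquad \mu_m=\tfrac15\big(m^{-a}-(m+1)^{-a}\big),\qquad \pi_m=2\mu_m\log(m+1).
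$$

The sequence $\mu_m$ decreases. Since $w_m^{1+1/\nu}=m^{-1-a}$,

$$
\tfrac a{10}\,w_m^{1+1/\nu}\le\mu_m\le\tfrac a5\,m^{-1-a}. \tag{6}
$$

Let $P=\{p\in\mathbb R^d:p\ge0,\ \sum_ip_i\le1\}$, and set $p_j=0$ for $j>T+4$. With $h(z)=z\log z-z$, define

$$
z_m(p)=m^{-2}+\sum_{4\le j\le m}2^{j-m-1}p_j,\qquad \psi(p)=\sum_{m\ge4}\mu_m\big(h(z_m(p))-h(m^{-2})\big).
$$

On $P$ we have

$$
m^{-2}\le z_m\le1,\qquad z_{m+1}\ge z_m/2,\qquad \textstyle\sum_mz_m\le4/3. \tag{7}
$$

The series for $\psi$ and its gradient converge uniformly on $P$. The function $\psi$ is strictly convex, and $\psi(0)=0$.

Finally, let $\zeta=w_{T+4}/(2d)$ and

$$
\ell_i(x)=w_ix_i-\zeta\sum_jx_j,\qquad f(x)=\max_{p\in P}\Big\{\sum_ip_i\ell_i(x)-\psi(p)\Big\},\qquad x^0=2\cdot\mathbf 1 .
$$

The maximizer $p(x)$ is unique. Hence $f$ is convex and differentiable, with

$$
\nabla_jf(x)=w_jp_j(x)-\zeta\sum_ip_i(x). \tag{8}
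$$

**Lemma B.1 (Active coordinates).** On $P$ we have $-\pi_j\le\partial_j\psi\le0$. Moreover, if $p_j(x)>0$ and $i<j$, then

$$
w_ix_i-w_jx_j\ \le\ \min\Big\{\pi_j,\ \tfrac15(i^{-a}-j^{-a})\Big\}. \tag{9}
$$

*Proof.* We have $\partial_j\psi=\sum_{k\ge0}2^{-k-1}\mu_{j+k}\log z_{j+k}$. The weights $2^{-k-1}$ form a probability distribution with mean $1$. The first claim follows from (7) and Jensen's inequality.

Also by (7),

$$
\mu_{m+1}\log z_{m+1}\ge\mu_m\log z_{m+1}\ge\mu_m\log z_m-\mu_m .
$$

Thus $\partial_{j+1}\psi-\partial_j\psi\ge-\mu_j$. Telescoping gives $\partial_i\psi-\partial_j\psi\le\frac15(i^{-a}-j^{-a})$ for $i<j$.

If $p_j(x)>0$, moving mass from $j$ to $i$ is feasible. Optimality gives $w_ix_i-w_jx_j\le\partial_i\psi-\partial_j\psi$, and both bounds in (9) follow. ∎

**Lemma B.2 (Regularity).** The point $x^*=-\mathbf 1$ minimizes $f$, and $f(x^*)=0$. Moreover, $\|\nabla f(x)-\nabla f(x')\|_1\le2250\,\|x-x'\|_\infty^\nu$.

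*Proof.* The choice $p=0$ shows $f\ge0$. By (6) and $\log(i+1)\le\sqrt i$, we have $\pi_i\le w_i/2$. Hence $\ell_i(-\mathbf 1)\le-w_i/2\le-\pi_i$. Lemma B.1 gives $-\psi(p)\le\sum_i\pi_ip_i$, so $f(-\mathbf 1)=0$.

Let $p,z,g$ and $p',z',g'$ be the maximizers, moving averages and gradients at $x$ and $x'$. Put $W=\sum_mw_m|z_m-z_m'|$. We have

$$
p_i-p_i'=2(z_i-z_i')-(z_{i-1}-z_{i-1}'),
$$

where the last term is absent for $i=4$. Since $w_i$ decreases, (8) gives

$$
\|g-g'\|_1\le\tfrac32\sum_iw_i|p_i-p_i'|\le5W .
$$

Put $M_m=z_m+z_m'$ and $u_m=|z_m-z_m'|/M_m\le1$. Adding the optimality conditions for $p$ and $p'$ yields

$$
\begin{aligned}
\langle g-g',x-x'\rangle&\ge\sum_m\mu_m(z_m-z_m')(\log z_m-\log z_m')\ \ge\ \sum_m\mu_mu_m^2M_m\\
&\ge\frac a{10}\sum_m(w_mu_m)^{1+1/\nu}M_m\ \ge\ \frac a{10}\,3^{-1/\nu}\,W^{1+1/\nu}.
\end{aligned}
$$

Here we used (6), $1+1/\nu\ge2$, Hölder's inequality and $\sum_mM_m\le3$.

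The left side is at most $5W\|x-x'\|_\infty$. Therefore $W\le3(50/a)^\nu\|x-x'\|_\infty^\nu$. Finally, $(50/a)^\nu\le(150/\nu)^\nu\le150$. ∎

Now run sign descent with any $\gamma_t\ge0$, and put $D_t=2+\sum_{s<t}\gamma_s$. Then $\|x^t\|_\infty\le D_t$. Call $j$ *active* at iteration $t$ if $p_j(x^t)>0$.

**Lemma B.3 (Trajectory).** For each $t\le T$ there is $k$ with $4\le k\le t+4$ such that:

1. the coordinates active at some iteration before $t$ are exactly $4,\dots,k-1$;
2. $x_j^t=D_t$ for all $j\ge k$;
3. $D_t\ge k^a/4$.

*Proof.* At $t=0$, statements 1 and 2 hold with $k=4$. Suppose they hold at all iterations up to $t$.

**Step 1: statement 3 holds at iteration $t$.** This is clear for $k=4$, so let $k>4$. For $j<k$, let $\tau_j$ be the value of $D_s$ at the first iteration $s$ where $j$ is active.

At that iteration $x_j=\tau_j$. Each $i<j$ has already become active, and coordinates move at speed at most one, so $x_i\ge2\tau_i-\tau_j$. The first bound in (9) gives

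$$
(w_i+w_j)\tau_j\ge2w_i\tau_i-\pi_j .
$$

In terms of $\sigma_j=\tau_j/j^a$, and using (6), this implies

$$
\sigma_j\ \ge\ \frac{\sigma_i}{\cosh(a\log(j/i))}-\frac{\log(j+1)}{15j}.
$$

Take $i=n^2<j\le(n+1)^2$ with $n\ge2$. Then $a\log(j/i)\le2/(3n)$ and $\log(j+1)/j\le2n^{-3/2}$. Since $1/\cosh u\ge1-u^2/2$,

$$
\min\{1,\sigma_j\}\ \ge\ \min\{1,\sigma_{n^2}\}-\frac2{9n^2}-\frac2{15n^{3/2}} .
$$

We have $\sigma_4\ge2/4^a\ge1$. The losses over all $n\ge2$ sum to at most $2/9+4/15<1/2$. Thus $\sigma_j\ge1/2$ for all $j<k$, and $D_t\ge\tau_{k-1}\ge(k-1)^a/2\ge k^a/4$.

**Step 2: statements 1 and 2 hold at iteration $t+1\le T$.** For $j>k$,

$$
w_kx_k^t-w_jx_j^t=(k^{-2a}-j^{-2a})D_t\ \ge\ \tfrac14(k^{-a}-j^{-a}).
$$

By the second bound in (9), $j$ is not active. So only $k$ can become newly active.

Next, $\ell_k(x^t)\ge w_kD_t/2>0$ and $\partial_k\psi\le0$, so $\sum_ip_i(x^t)=1$. By (8), every inactive coordinate has gradient entry $-\zeta$. It therefore increases by exactly $\gamma_t$. ∎

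**Proof of Theorem 3.5.** In the definition of $f$, choose $p$ to be the $k$-th basis vector. Since $\psi\le0$, Lemma B.3 gives

$$
\Delta_t\ge\ell_k(x^t)\ge\tfrac12w_kD_t\ge\tfrac18k^{-a}\ge\tfrac1{16}(t+1)^{-a}.
$$

Here $\|x^0-x^*\|_\infty=3$. Replace $f$ by $\frac L{2250}(R/3)^{1+\nu}f(3x/R)$ and rescale $x^0$ accordingly. The new function has parameters $L$ and $R$, and its sign descent trajectories are rescaled trajectories of $f$. The bound follows from $2250\cdot9\cdot16<10^6$. ∎

**Proof of Remark 3.6.** Lemma B.3 uses two properties of the update. Every coordinate moves by at most $\gamma_t$. A coordinate whose gradient entries have all equalled $-\zeta$ increases by exactly $\gamma_t$.

Both properties hold for signs of nonnegative combinations. They also hold for the stated version of Adam, where Jensen's inequality bounds each normalized entry by $1$.

For matrices, use $Z\mapsto f(\operatorname{diag}Z)$ with a diagonal starting point. Since $\|\operatorname{diag}Z\|_\infty\le\|Z\|_{\rm op}$, the constants are unchanged. All gradients are diagonal, and orthogonalization takes their entrywise sign. ∎

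## Appendix C. Proof for Prescribed Coefficients

As in Livshitz and Temlyakov (2003), we construct the dictionary together with the residuals. The first part of the run makes the slope $r_t$ small while keeping $\|x^t\|$ nearly as large as $\sqrt{r_t}$. The second part stalls the algorithm once $r_t$ reaches order $T^{-(1-1/q)}$.

### C.1 The space

Fix $b\in(2,3)$ with $(1-1/q)(1-1/b)\le(1-1/q)/2+\eta$. The function

$$
\chi(y)=y^{-b}\max\{0,\min\{1,2y-1\}\},\qquad y>0,
$$

has its unique maximum at $b/(2b-2)\in(3/4,1)$. Hence we can fix $\delta\in(0,1/4)$ and $\varrho>1$ such that, with $\tau_i=\varrho^i$ for $i\ge0$,

$$
(1-\delta)\max_i\chi(\tau_i/S)>\sup_{y\notin(2/3,1)}\chi(y)\qquad\text{for all }S\ge2. \tag{10}
$$

Put $w_i=\tau_i^{-b}$. For $S\ge1$, define $H(S)\in\ell_2$ by

$$
H_i(S)=w_i\max\{0,\min\{S,2\tau_i-S\}\}=S^{1-b}\chi(\tau_i/S).
$$

Each $H_i$ is $w_i$-Lipschitz, and $H_i(1)=w_i$. The sums $\sum_i\chi(\tau_i/S)^2$ are bounded uniformly in $S$. So we can fix $M\ge4$ with $\|H(S)\|_2\le\frac M2\|H(S)\|_\infty$ for all $S\ge2$.

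Let $Y$ be $\ell_2$, indexed by two copies of the nonnegative integers, with the norm

$$
\|u\|_Y^2=\min_z\big\{Q(u-z)^2+\|z\|_2^2/\delta\big\},\qquad Q(u)=\max\{\|u\|_\infty,\|u\|_2/M\}.
$$

Then $Q/\sqrt{1+\delta}\le\|\cdot\|_Y\le Q$. Set $X=Y\oplus_q\ell_q$.

**Lemma C.1 (Smoothness and locality).** The space $X$ satisfies $\rho(u)\le Ku^q$ for some $K$. Suppose $0\ne u\in Y$ and $\|u\|_2\le\frac M2\|u\|_\infty$. Then $F_u$ is supported on $\{i:|u_i|\ge(1-\delta)\|u\|_\infty\}$, and its nonzero entries have the signs of $u$.

*Proof.* The function $\frac12\|\cdot\|_Y^2$ is a Moreau envelope. Its gradient is $z/\delta$, where $z$ is the minimizer above, and this gradient is $(1/\delta)$-Lipschitz in $\ell_2$. With $K=2M^2/\delta$, it follows that

$$
\tfrac12\big(\|x+y\|_Y^2+\|x-y\|_Y^2\big)\le\|x\|_Y^2+K\|y\|_Y^2 .
$$

Concavity and subadditivity of $s\mapsto s^{q/2}$ give the same inequality with exponent $q$. In $\ell_q$ that inequality holds with constant $1$. Adding the two gives $\rho(u)\le Ku^q$.

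For locality, optimality gives $z/\delta\in Q(u-z)\,\partial Q(u-z)$. Hence $\|z\|_2\le\delta Q(u)=\delta\|u\|_\infty$, and

$$
\|u-z\|_\infty\ge(1-\delta)\|u\|_\infty>(\tfrac12+\delta)\|u\|_\infty\ge\|u-z\|_2/M .
$$

So $Q$ equals the supremum norm near $u-z$. Thus $z$ is supported where $|u-z|$ is maximal and has the signs of $u-z$ there. Since $F_u$ is a positive multiple of $z$, the claim follows. ∎

### C.2 The run

Assume first that $\gamma_t\to0$ and $\sum_t\gamma_t=\infty$. Put $D_t=1+\sum_{s<t}\gamma_s$. For a sequence of nonzero vectors $x^t$, write

$$
v^t=(x^t-x^{t+1})/\gamma_t,\qquad F_t=F_{x^t},\qquad r_t=F_t(v^t).
$$

Constants below may depend on $X$ and $(\gamma_t)$, but not on $T$.

**Lemma C.2 (Slow run).** There is a sequence $(x^t)_{t\ge0}$ in $Y$ such that:

1. $\|x^0\|\le1$ and $\|v^t\|\le1$ for all $t$;
2. $r_t>0$, $|F_t(x^0)|\le r_t$ and $|F_t(v^j)|\le r_t$ for all $t,j$;
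3. $\|x^t\|\asymp D_t^{1-b}$ and $r_t\asymp D_t^{-b}$ for large $t$.

*Proof.* **Step 1: the initial iterations.** We build auxiliary vectors $y^t$ that absorb the early, possibly long, steps. Choose $s$ with $\gamma_s=\max_t\gamma_t$.

During steps $0,\dots,s$, coordinate $0$ follows $y\mapsto y-\gamma_t\operatorname{sign}y$. Start it at a point of $(0,1)$ for which it does not hit zero during these steps. Only finitely many points are excluded. Afterwards it moves to zero at speed at most one and stays there.

Choose $n_1>s$ so large that coordinate $0$ is zero from time $n_1$ on, and that $D_t\ge2$ and $\gamma_t\le D_t/3$ for $t\ge n_1$.

For $s<t<n_1$, let coordinate $t$ equal $B_t>0$ at times $s+1,\dots,t$ and zero at all other times. Its only nonzero speeds are $B_t/\gamma_s$ at step $s$ and $B_t/\gamma_t\ge B_t/\gamma_s$ at step $t$.

Call coordinate $0$ the *leader* at times $t\le s$, and coordinate $t$ the leader at time $t\in(s,n_1)$. Choose the $B_t$ backwards in $t$ so that the leader's absolute value always exceeds four times the $\ell_2$-norm of the other coordinates.

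On the two index copies of $Y$, set

$$
x^t=\kappa\,\big(B\,y^t\oplus H(D_t)\big).
$$

For large $B$, Lemma C.1 shows that $F_t$ is supported on the leader for every $t<n_1$. At step $t$ the leader moves against its sign at its largest speed, and this speed is at least its initial absolute value. This proves statement 2 for $t<n_1$.

Since $w\in\ell_2$ and $y^t=0$ for $t\ge n_1$, a small $\kappa>0$ ensures statement 1.

**Step 2: iterations $t\ge n_1$.** Write $S=D_t$. By (10) and Lemma C.1, $F_t$ is nonnegative and supported on coordinates of $H$ with $2S/3<\tau_i<S$.

Each such $H_i$ decreases with slope exactly $w_i$ on $[S,4S/3]$, an interval containing $D_{t+1}$. Therefore

$$
r_t=\kappa\sum_i(F_t)_i\,w_i .
$$

On these coordinates, $x^0$ and every $v^j$ have entries of absolute value at most $\kappa w_i$. This proves statement 2.

On the same coordinates, $H_i(S)/w_i\in(S/3,S)$. Hence $\|x^t\|=F_t(x^t)\asymp Sr_t$. Also $\|x^t\|\asymp\|H(S)\|_\infty\asymp S^{1-b}$, which proves statement 3. ∎

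**Proof of Theorem 3.7.** Let $T$ be large, and let $n$ be the first index with $r_n\le\frac13T^{-(1-1/q)}$. Then $n\to\infty$ as $T\to\infty$. Since $D_{t+1}/D_t\to1$, Lemma C.2 gives

$$
\sigma:=r_n\asymp T^{-(1-1/q)},\qquad E:=\|x^n\|\asymp\sigma^{1-1/b}.
$$

If $n\ge T$, keep the sequence. Then $\|x^T\|\gtrsim E$, and we go to Step 3. Otherwise, modify it after time $n$ as follows.

**Step 1: stalling.** Let $e_t$ be the basis of the summand $\ell_q$. For $n\le t<T$, put $\theta_t=\gamma_t\sigma/\|x^t\|$ and

$$
x^{t+1}=(1-\theta_t)x^t+\xi_te_t,\qquad
\xi_t=\begin{cases}0,&\theta_t<1/(2T),\\[2pt] \big(1-(1-\theta_t)^q\big)^{1/q}\|x^t\|,&\text{otherwise.}\end{cases}
$$

A step of the first kind multiplies the norm by at least $1-1/(2T)$. A step of the second kind preserves the norm. For large $T$ we have $E/\sigma\ge2\max_t\gamma_t$. Induction then shows that $\theta_t\le1$ and $\|x^t\|\ge E/2$ throughout.

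The new directions lie in the unit ball. Indeed, $1-(1-\theta)^q\le2\theta$ gives

$$
\|v^t\|\le\sigma+\xi_t/\gamma_t\le\sigma\big(1+2T^{1-1/q}\big)\le1 .
$$

**Step 2: the run remains greedy.** For $t\ge n$ we have $F_t(v^t)=\sigma$, and for $t<n$ we have $r_t>\sigma$.

If $j\ge n$ and $t\le j$, then $F_t(e_j)=0$. Thus

$$
|F_t(v^j)|=\sigma\,|F_t(x^j)|/\|x^j\|\le\sigma .
$$

So no new direction is preferred before its turn.

For $t\ge n$, consider $Y\oplus\operatorname{span}\{e_n,\dots,e_{t-1}\}$. On this subspace, $F_{t+1}$ equals $F_t$ after a step of the first kind and $(1-\theta_t)^{q-1}F_t$ after a step of the second kind. Hence the absolute slopes of $x^0$ and of all directions $v^j$ with $j<t$ do not increase. At time $n$ they are at most $\sigma$, by Lemma C.2.

It remains to check the direction just used. After a step of the first kind, $F_{t+1}(v^t)=\sigma$. After a step of the second kind,

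$$
F_{t+1}(v^t)=\sigma\,\frac{(1-\theta_t)^{q-1}-1}{\theta_t}\in[-\sigma,0],
$$

because $q-1\le1$. Thus statement 2 of Lemma C.2 holds for the modified sequence and all $t,j<T$.

**Step 3: the dictionary.** Let $\mathcal D$ consist of $\pm x^0$, the vectors $\pm v^t$ for $t<T$, and the closed ball of radius $\min_{t<T}r_t$. This is a dictionary, and $x^0,\dots,x^T$ is a run of (1). Moreover,

$$
\|x^T\|\gtrsim E\asymp T^{-(1-1/q)(1-1/b)}\ge T^{-\frac12(1-\frac1q)-\eta}.
$$

**Step 4: the remaining sequences.** Suppose $\gamma_t\not\to0$. Take the unit sphere as the dictionary, and choose $\|x^0\|$ outside a countable set so that no iterate vanishes. Then $\|x^t\|+\|x^{t+1}\|\ge\gamma_t$, so the run does not converge.

Suppose $\sum_t\gamma_t<\infty$, and choose $N$ with $\sum_{t\ge N}\gamma_t<1/2$. Let $u,u'$ be two coordinate vectors of $Y$. Choose $y\in(0,1/2)$ so that scalar sign descent from $y$ avoids zero for $N$ steps. Let $x^0=yu+\kappa u'$, and let $\mathcal D$ consist of $\pm u$, $\pm x^0$ and the closed ball of radius $\kappa/2$.

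For small $\kappa>0$, Lemma C.1 shows that the first $N$ steps select $\pm u$. Every dictionary element has $u'$-coordinate at most $\kappa$ in absolute value. That coordinate of the residual therefore stays above $\kappa/2$, and the run does not converge to zero. ∎
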